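# SHARP STEP SIZE BOUNDS FOR MONOTONE VARIATIONAL INEQUALITIES WITH LINEARIZED SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods with a constant step size $\chi$ for monotone, $L$-Lipschitz variational inequalities in Hilbert spaces. The feasible set is given by finitely many convex constraints with Lipschitz gradients that satisfy Slater's condition, and only linearized constraints are used in projections. Let $K$ be a Lipschitz constant of the sum of the constraint gradients weighted by the multipliers of a solution. We determine exactly when the solution mapping of Trang, Thanh, Thach and Anh is quasi-nonexpansive on this class of problems. We then prove that their schemes converge beyond that range, and under fewer assumptions. A variant without the second projection converges weakly if
$$\chi L<1,\qquad \chi K<\frac{4(1-\chi^4L^4)}{3+6\chi^2L^2-\chi^4L^4}.$$
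It can fail in $\mathbb R^3$, with sufficiently many constraints, if $\chi L\ge1$ or if the second inequality is strictly reversed. For $1/L$-cocoercive mappings, the corresponding threshold of the one-step scheme is $\chi(2L+3K)=4$. The Halpern versions converge strongly in the same ranges when $K$ refers to the solution nearest to the starting point.

**Keywords.** Linearized constraints; Quasi-nonexpansiveness; Step size threshold; Variational inequalities.

**2020 Mathematics Subject Classification.** 65K15, 90C25, 47J25.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to\mathcal H$ a monotone, $L$-Lipschitz mapping. Let $c_i$, $i\in I=\{1,\dots,m\}$, be convex functions with $L_i$-Lipschitz gradients, and suppose that $Q=\{x:c_i(x)\le0,\ i\in I\}$ satisfies Slater's condition. We are concerned with the problem
$$\text{find } p\in Q \text{ such that } \langle A(p),x-p\rangle\ge0\quad\forall x\in Q,$$
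whose solution set is denoted by $\Theta$.

Since the projection $P_Q$ is rarely explicit, Fukushima [9] replaced $Q$ by a half-space containing it. Censor, Gibali and Reich [5, 6] brought half-spaces into the extragradient method, and Kraikaew and Saejung [13] gave a strongly convergent Halpern version. Trang, Thanh, Thach and Anh [14] work with the polyhedron
$$C_x=\{w:c_i(x)+\langle\nabla c_i(x),w-x\rangle\le0,\ i\in I\}\supset Q$$
and the two solution mappings
$$\Psi(x)=P_{C_x}[x-\chi A(x)],\qquad T(x)=P_{W_x}[x-\zeta\chi A(\Psi(x))],\tag{1.1}$$
where
$$W_x=\{w:\langle x-\chi A(x)-\Psi(x),w-\Psi(x)\rangle\le\gamma\|x-\Psi(x)\|^2\}.$$
Their step size involves a constant $M$ such that, at the solutions, $\|A(p)\|\le M\|u\|$ for every convex combination $u$ of active constraint gradients. With $K_M=M\max_iL_i$, they require $\zeta\in(0,1)$, $\gamma>0$ and
$$\chi(L+K_M)+2\gamma<1.\tag{1.2}$$
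Under (1.2), $T$ is strongly quasi-nonexpansive [14, Theorem 2.3]. Under a further weak semicontinuity hypothesis on $A$, the iterates of $T$ converge weakly and their Halpern modification converges strongly [14, Theorems 3.2 and 3.3].

The closest earlier schemes, due to He and Wu [11], He et al. [12] and Cao and Guo [4], use conditions of the form $\chi^2L^2+2\chi K_M<1$ or line search versions of them. Other recent methods for functional constraints give complexity bounds for a gap function [3, 16, 18, 19], or strong convergence with the help of an oracle for the Minty gap [8]. To our knowledge, the largest admissible constant step size has not been determined for any of the mappings considered here.

We study this question for $\zeta\in(0,1]$ and $\gamma\ge0$. Besides (1.1), we consider
$$S(x)=\Psi(x)+\chi[A(x)-A(\Psi(x))],\tag{1.3}$$
in which Tseng's correction [15] takes the place of the second projection. For $K>0$, call $p\in\Theta$ a *$K$-solution* if it has a Lagrange multiplier $\lambda$ such that $\sum_i\lambda_i\nabla c_i$ is $K$-Lipschitz. In the setting of [14], every solution is a $K_M$-solution. Throughout, put
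$$l=\chi L,\qquad t=\chi K,\qquad r=1-\zeta+\zeta l,\qquad \kappa=\tfrac12\big(r+\sqrt{r^2+4\zeta\gamma}\big),$$
and consider the following ranges:

- $(R_\Psi)$ $A$ is $1/L$-cocoercive and $2l+3t<4$;
- $(R_T)$ $\kappa<1$ and $\zeta t<\dfrac{4(1-\kappa)}{3-\kappa}$;
- $(R_S)$ $l<1$ and $t<\tau(l):=\dfrac{4(1-l^4)}{3+6l^2-l^4}$.

Our contribution has three parts.

*First*, $T$ is quasi-nonexpansive on all problems whose solutions are $K$-solutions if and only if $\kappa^2+\zeta t\le1$ (Theorem 2.1). This range strictly contains (1.2).

*Second*, for $U\in\{\Psi,T,S\}$, the iterates of $U$ converge weakly under $(R_U)$ as soon as one $K$-solution exists (Theorem 3.1). The Halpern iterates converge strongly if $P_\Theta(x^0)$ is a $K$-solution (Theorem 3.2). No weak semicontinuity of $A$ is needed. The range $(R_T)$ includes parameters for which the distance to the solution can increase.

*Third*, $(R_\Psi)$ and $(R_S)$ are exact for the plain iterations, apart from their boundary curves, when the number of constraints is unrestricted (Theorem 3.3). For $T$ with $\zeta=1$, $\gamma=0$ and $l<1$, the bound on $t$ in $(R_T)$ is exact when $L=0$ and cannot be raised by $10\%$ otherwise.

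Some ingredients come from other settings. Zhang and Lan [20] used the smoothness constant of the Lagrangian for minimization with linearized constraints. Lyapunov functions containing function values were used to enlarge step size ranges in [1]. Cycles on roots of unity were used against the heavy ball method in [10].

Section 2 contains the estimates for the three mappings. Section 3 proves convergence and constructs the cycles. Section 4 compares the resulting step sizes.

## 2. Solution Mappings

We assume the following throughout.

- $(A_1)$ $\Theta\ne\emptyset$.
- $(A_2)$ $A$ is monotone and $L$-Lipschitz on $\mathcal H$, with $L\ge0$.
- $(A_3)$ Each $c_i$ is convex with an $L_i$-Lipschitz gradient, and there are $\hat s\in\mathcal H$ and $\delta_0>0$ with $c_i(\hat s)\le-\delta_0$ for all $i$.

We use three standard facts [2]. By Minty's lemma, $p\in Q$ belongs to $\Theta$ if and only if $\langle A(w),p-w\rangle\le0$ for all $w\in Q$; in particular, $\Theta$ is closed and convex. By the Karush–Kuhn–Tucker theorem, each $p\in\Theta$ has a multiplier $\lambda\in\mathbb R^m_+$:
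$$A(p)+\sum_i\lambda_i\nabla c_i(p)=0,\qquad \lambda_ic_i(p)=0\quad(i\in I).\tag{2.1}$$
Finally, a function $f$ with $K$-Lipschitz gradient satisfies
$$f(w)\le f(x)+\langle\nabla f(x),w-x\rangle+\tfrac K2\|w-x\|^2.\tag{2.2}$$

**Definition 2.1.** The mapping $A$ is *$1/L$-cocoercive* if $\|A(x)-A(w)\|^2\le L\langle A(x)-A(w),x-w\rangle$ for all $x,w$. A mapping $U$ is *quasi-nonexpansive* if there is $\eta\ge0$ with
$$\|U(x)-p\|^2\le\|x-p\|^2-\eta\|U(x)-x\|^2$$
for all $x$ and all $p\in\operatorname{Fix}U$. It is *strongly quasi-nonexpansive* if one can take $\eta>0$.

**Lemma 2.1** ([17]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k$, where $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

For $x\in\mathcal H$, we write
$$y=\Psi(x),\qquad d=x-y,\qquad v=d-\chi A(x).$$
Since $Q\subset C_x$, the characterization of the projection gives
$$\langle v,y-w\rangle\ge0\quad\forall w\in Q.\tag{2.3}$$
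For a $K$-solution $p$ with multiplier $\lambda$, put $c_\lambda=\sum_i\lambda_ic_i$ and
$$\varphi(x)=c_\lambda(x)+\langle A(p),x-p\rangle.$$
This function is convex and has a $K$-Lipschitz gradient. By (2.1), $\varphi(p)=0$ and $\nabla\varphi(p)=0$, so $\varphi\ge0$.

**Lemma 2.2.** (i) *Every multiplier of $p\in\Theta$ satisfies $\sum_i\lambda_i\le\|A(\hat s)\|\,\|\hat s-p\|/\delta_0$.*

(ii) *If $p$ is a $K$-solution and $g=\nabla\varphi(x)$, then $\|g\|^2\le2K\varphi(x)$ and*
$$\langle A(p),p-y\rangle\le\langle g,d\rangle-\varphi(x)\le\langle g,d\rangle-\frac{\|g\|^2}{2K}\le\frac K2\|d\|^2.\tag{2.4}$$

*Proof.* (i) From $\varphi(\hat s)\ge0$ and monotonicity,
$$\delta_0\sum_i\lambda_i\le-c_\lambda(\hat s)\le\langle A(p),\hat s-p\rangle\le\langle A(\hat s),\hat s-p\rangle.$$

(ii) By (2.2), $0\le\varphi(x-g/K)\le\varphi(x)-\|g\|^2/(2K)$. Since $y\in C_x$, we have $c_\lambda(x)\le\langle\nabla c_\lambda(x),d\rangle$. Substituting $c_\lambda(x)=\varphi(x)-\langle A(p),x-p\rangle$ and $\nabla c_\lambda(x)=g-A(p)$ gives the first inequality in (2.4). The second follows from the bound on $\|g\|^2$, and the third from Young's inequality. □

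The next lemma puts the three mappings in a common form.

**Lemma 2.3.** *Let $U\in\{\Psi,T,S\}$, and let $A$ be $1/L$-cocoercive if $U=\Psi$. Put $e=U(x)-y$. Then, for all $x\in\mathcal H$ and $p\in\Theta$,*
$$\|e\|\le\rho\|d\|,\qquad\langle d,e\rangle\ge-\sigma\|d\|^2,\tag{2.5}$$
$$\|U(x)-p\|^2\le\|x-p\|^2-\omega\|d\|^2+2\vartheta\langle A(p),p-y\rangle,\tag{2.6}$$
*with the following constants.*

| $U$ | $\rho$ | $\sigma$ | $\omega$ | $\vartheta$ |
|---|---|---|---|---|
| $\Psi$ | $0$ | $0$ | $1-l/2$ | $\chi$ |
| $T$ | $\kappa$ | $\kappa$ | $1-\kappa^2$ | $\zeta\chi$ |
| $S$ | $l$ | $0$ | $1-l^2$ | $\chi$ |

*Proof.* Expanding both squares around $y$ yields
$$\|U(x)-p\|^2-\|x-p\|^2=\|e\|^2-\|d\|^2+2\langle U(x)-x,y-p\rangle.\tag{2.7}$$

*Case 1: $U=T$.* Since $y\in W_x$, the projection onto $W_x$ satisfies $\|e\|^2\le\langle d-\zeta\chi A(y),e\rangle$. Moreover,
$$d-\zeta\chi A(y)=(1-\zeta)d+\zeta\chi[A(x)-A(y)]+\zeta v,$$
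and $\langle v,e\rangle\le\gamma\|d\|^2$ because $T(x)\in W_x$. Hence
$$\|e\|^2\le r\|d\|\,\|e\|+\zeta\gamma\|d\|^2.$$
As $\kappa$ is the larger root of $\kappa^2=r\kappa+\zeta\gamma$, we obtain $\|e\|\le\kappa\|d\|$, and (2.5) follows.

The set $W_x$ is a half-space with outer normal $v$, or the whole space if $v=0$. Thus $T(x)-x=-\zeta\chi A(y)-\mu v$ for some $\mu\ge0$. By (2.3) and monotonicity,
$$\langle T(x)-x,y-p\rangle\le\zeta\chi\langle A(p),p-y\rangle.$$
Now (2.7) gives (2.6).

*Case 2: $U=S$.* Here $e=\chi[A(x)-A(y)]$, so (2.5) follows from $(A_2)$. Since $S(x)-x=-\chi A(y)-v$, we obtain (2.6) as in Case 1.

*Case 3: $U=\Psi$.* Here $e=0$ and $\Psi(x)-x=-\chi A(x)-v$. Put $u=A(x)-A(p)$. Cocoercivity gives
$$-\langle u,y-p\rangle=\langle u,d\rangle-\langle u,x-p\rangle\le\tfrac L4\|d\|^2.$$
Combining this with (2.3) and (2.7) proves (2.6). □

**Lemma 2.4.** *Let $\{x^k\}$ be bounded and let $d^k=x^k-\Psi(x^k)\to0$. Then every weak cluster point of $\{x^k\}$ lies in $\Theta$. Moreover, $\nabla\varphi(x^k)\to0$ for the function $\varphi$ of any $K$-solution. Finally, $\operatorname{Fix}\Psi=\Theta$.*

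*Proof.* Let $y^k=\Psi(x^k)$ and let $\bar x$ be a weak cluster point. We have $c_i(x^k)\le\langle\nabla c_i(x^k),d^k\rangle\to0$, so $\bar x\in Q$ by weak lower semicontinuity. For $w\in Q$, assumption $(A_2)$ and (2.3) give
$$\langle A(w),y^k-w\rangle\le\langle A(y^k),y^k-w\rangle\le(L+\chi^{-1})\|d^k\|\,\|y^k-w\|\to0.\tag{2.8}$$
Minty's lemma shows that $\bar x\in\Theta$. By (2.4) and (2.8) with $w=p$, we get $\varphi(x^k)\to0$, and hence $\nabla\varphi(x^k)\to0$.

Constant sequences show that $\operatorname{Fix}\Psi\subset\Theta$. Conversely, let $p\in\Theta$. Then $p\in C_p$, and (2.1) gives $\langle A(p),w-p\rangle\ge c_\lambda(p)=0$ for all $w\in C_p$. Thus $\Psi(p)=p$. □

Replacing $A$ by $\chi A$ and $\chi$ by $1$ does not change the mappings, and it turns $(L,K)$ into $(l,t)$. All examples below are therefore given with $\chi=1$.

**Theorem 2.1.** *Let $L\ge0$, $K>0$, $\chi>0$, $\zeta\in(0,1]$ and $\gamma\ge0$.*

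(i) *For every $K$-solution $p$ and every $x\in\mathcal H$,*
$$\|T(x)-p\|^2\le\|x-p\|^2-(1-\kappa^2-\zeta t)\|x-\Psi(x)\|^2.$$
*If all solutions are $K$-solutions and $\kappa^2+\zeta t\le1$, then $\operatorname{Fix}T=\Theta$ and $T$ is quasi-nonexpansive. It is strongly quasi-nonexpansive if the inequality is strict.*

(ii) *If $\kappa^2+\zeta t>1$, there is a problem in $\mathbb R^2$ with two constraints, satisfying $(A_1)$–$(A_3)$, whose only solution is a $K$-solution and for which $T$ is not quasi-nonexpansive.*

*Proof.* (i) The inequality follows from (2.4) and (2.6). By (2.5),
$$(1-\kappa)\|d\|\le\|T(x)-x\|\le(1+\kappa)\|d\|.$$
The condition $\kappa^2+\zeta t\le1$ forces $\kappa<1$, so the remaining claims follow from Lemma 2.4.

(ii) Put $\nu=(\kappa-r)/\zeta\ge0$ and $\alpha=1-l-\nu$, and let $\varepsilon>0$. Define
$$A(w)=(lw_1+\alpha,\,-\varepsilon),\qquad c_1(w)=\tfrac t2w_1^2-\alpha w_1+\varepsilon w_2+\tfrac t2,\qquad c_2(w)=w_1.$$
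Slater's condition holds. The point $p=(0,-t/(2\varepsilon))$ is a solution with multiplier $(1,0)$, so it is a $t$-solution. It is a fixed point of $T$ by Lemma 2.4 and (2.5). Any solution $w$ satisfies
$$0\ge\langle A(p),w-p\rangle=\tfrac t2w_1^2-c_1(w),$$
which forces $w=p$.

Take $x=(1,-\varepsilon)$. Then $x-A(x)=(\nu,0)$ and $0\in C_x\subset\{w_1\le0\}$. Hence $y=0$ and $v=(\nu,0)$. The point $x-\zeta A(0)=(\kappa,-(1-\zeta)\varepsilon)$ lies in $W_x$, because $\nu\kappa=\gamma\le\gamma\|d\|^2$. It is therefore equal to $T(x)$, and
$$\|T(x)-p\|^2-\|x-p\|^2=\kappa^2+\zeta t-1-\zeta(2-\zeta)\varepsilon^2.$$
This is positive for small $\varepsilon$. □

To pass the bound of Theorem 2.1, we add a multiple of $\varphi$ to the squared distance.

**Theorem 2.2.** *Let $U\in\{\Psi,T,S\}$, let $p$ be a $K$-solution, and assume $(R_U)$. With the constants of Lemma 2.3, put*
$$\beta=\frac{1-\rho^2}{1+\rho^2+2\sigma},\qquad V(x)=\|x-p\|^2+\beta\vartheta\,\varphi(x).$$
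*Then there is $\eta>0$ such that*
$$V(U(x))\le V(x)-\eta\|x-\Psi(x)\|^2\quad\forall x\in\mathcal H.\tag{2.9}$$

*Proof.* In all three ranges $\rho<1$, so $\beta>0$. Let $g=\nabla\varphi(x)$. Since $U(x)=x-(d-e)$, inequality (2.2) gives
$$\varphi(U(x))\le\varphi(x)-\langle g,d-e\rangle+\tfrac K2\|d-e\|^2.$$
Multiply by $\beta\vartheta$, add (2.6), and use the second bound in (2.4). Maximizing over $g$ then yields
$$\begin{aligned}V(U(x))-V(x)&\le-\omega\|d\|^2+\vartheta\Big[\langle g,(2-\beta)d+\beta e\rangle-\frac{\|g\|^2}{K}+\frac{\beta K}2\|d-e\|^2\Big]\\&\le-\omega\|d\|^2+\vartheta K\Big[\frac14\|(2-\beta)d+\beta e\|^2+\frac\beta2\|d-e\|^2\Big].\end{aligned}$$
The last bracket equals
$$\Big(1-\frac\beta2+\frac{\beta^2}4\Big)\|d\|^2+\Big(\frac\beta2+\frac{\beta^2}4\Big)\|e\|^2-\frac{\beta^2}2\langle d,e\rangle.$$
By (2.5), it is at most $\Gamma\|d\|^2$, where
$$\Gamma=1-\frac\beta2(1-\rho^2)+\frac{\beta^2}4(1+\rho^2+2\sigma)=1-\frac{(1-\rho^2)^2}{4(1+\rho^2+2\sigma)}.$$
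For $U=\Psi,T,S$, respectively,
$$\Gamma=\frac34,\qquad\Gamma=\frac{(1+\kappa)(3-\kappa)}4,\qquad\Gamma=\frac{3+6l^2-l^4}{4(1+l^2)}.$$
In each case, $(R_U)$ gives $\eta:=\omega-\vartheta K\Gamma>0$. □

**Remark 2.1.** Suppose that the inequality defining $M$ holds at $p\in\Theta$. If $A(p)=0$, take $\lambda=0$. Otherwise $A(p)=-(\sum_i\lambda_i)u$ for a convex combination $u\neq0$ of active gradients, so $\sum_i\lambda_i\le M$. Thus $p$ is a $K_M$-solution.

Now take $K=K_M$ and assume (1.2). From $\kappa^2=r\kappa+\zeta\gamma$ we get $\kappa^2\le r^2+2\zeta\gamma$. Since $r\le1$,
$$\kappa^2+\zeta t\le1-\zeta(1-l-t-2\gamma)<1.$$
This implies $(R_T)$, because $1-\kappa^2<4(1-\kappa)/(3-\kappa)$ for $\kappa<1$. Hence Theorems 2.1, 3.1 and 3.2 contain [14, Theorem 2.3] in its assertion of strong quasi-nonexpansiveness, and [14, Theorems 3.2 and 3.3] in full.

## 3. Outer Approximation Schemes

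The step size in the first theorem is governed by the most favorable solution. The limit may be a different solution with much larger multipliers.

**Theorem 3.1.** *Assume $(A_1)$–$(A_3)$ and that a $K$-solution exists. Let $U\in\{\Psi,T,S\}$ satisfy $(R_U)$, and define*
$$x^0\in\mathcal H,\qquad y^k=\Psi(x^k),\qquad x^{k+1}=U(x^k).$$
*Then $\sum_k\|x^k-y^k\|^2<\infty$, and both sequences converge weakly to a point $\bar x\in\Theta$. Moreover, $P_\Theta(x^k)\to\bar x$ strongly.*

*Proof.* Put $d^k=x^k-y^k$. By (2.9), $\{x^k\}$ is bounded and $\eta\sum_k\|d^k\|^2\le V(x^0)$. We finish with the usual argument for quasi-Fejér sequences (cf. [7]).

The points $q^j=P_\Theta(x^j)$ form a bounded set. By Lemma 2.2(i), they are all $K'$-solutions for a single $K'>0$. Since $\omega>0$, inequalities (2.4) and (2.6) give
$$\|x^{k+1}-q^j\|^2\le\|x^k-q^j\|^2+\vartheta K'\|d^k\|^2.$$
Put $D_k=\|x^k-q^k\|^2$ and $\varepsilon_j=\vartheta K'\sum_{k\ge j}\|d^k\|^2$, so that $\varepsilon_j\to0$. For $k\ge j$,
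$$D_k+\|q^k-q^j\|^2\le\|x^k-q^j\|^2\le D_j+\varepsilon_j.$$
It follows first that $\{D_k\}$ converges, and then that $\{q^k\}$ is a Cauchy sequence. Let $\bar x\in\Theta$ be its limit.

Any weak cluster point $\hat x$ of $\{x^k\}$ lies in $\Theta$ by Lemma 2.4. Hence $\langle x^k-q^k,\hat x-q^k\rangle\le0$ for all $k$. Passing to the limit along the corresponding subsequence gives $\|\hat x-\bar x\|^2\le0$. Thus $x^k\rightharpoonup\bar x$, and $y^k\rightharpoonup\bar x$ because $d^k\to0$. □

Although $V$ is not a squared distance, Halpern's iteration still selects the metric projection of the starting point.

**Theorem 3.2.** *Assume $(A_1)$–$(A_3)$. Let $x^0\in\mathcal H$, and suppose that $p=P_\Theta(x^0)$ is a $K$-solution. Let $U\in\{\Psi,T,S\}$ satisfy $(R_U)$, and define*
$$y^k=\Psi(x^k),\qquad x^{k+1}=\alpha_kx^0+(1-\alpha_k)U(x^k),$$
*where $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then $x^k\to p$ and $y^k\to p$ strongly.*

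*Proof.* Let $V$ be the function of Theorem 2.2 for $p$. Put $u^k=U(x^k)$ and $d^k=x^k-y^k$. By convexity of $V$ and (2.9),
$$V(x^{k+1})\le\alpha_kV(x^0)+(1-\alpha_k)V(x^k).$$
Hence $V(u^k)\le V(x^k)\le V(x^0)$, and both sequences are bounded.

The gradient of $V$ is Lipschitz, and convexity gives $\langle\nabla V(u^k),p-u^k\rangle\le-V(u^k)$. So, for some constant $C$,
$$\begin{aligned}V(x^{k+1})&\le V(u^k)+\alpha_k\langle\nabla V(u^k),x^0-u^k\rangle+C\alpha_k^2\\&\le(1-\alpha_k)V(u^k)+\alpha_k\langle\nabla V(u^k),x^0-p\rangle+C\alpha_k^2\\&\le(1-\alpha_k)V(x^k)+\alpha_kb_k,\end{aligned}$$
where
$$b_k=\langle\nabla V(u^k),x^0-p\rangle+C\alpha_k-\frac{\eta(1-\alpha_k)}{\alpha_k}\|d^k\|^2.$$

We claim that $\limsup b_k\le0$. Otherwise $b_k\ge b>0$ along a subsequence. Along it, $\|d^k\|^2=O(\alpha_k)\to0$, and $u^k-x^k\to0$ by (2.5). By Lemma 2.4, we may pass to a further subsequence on which $u^k\rightharpoonup\bar x\in\Theta$ and $\nabla\varphi(u^k)\to0$. Then
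$$b\le\lim\langle\nabla V(u^k),x^0-p\rangle=2\langle\bar x-p,x^0-p\rangle\le0,$$
a contradiction.

Lemma 2.1 now gives $V(x^k)\to0$, so $x^k\to p$. Finally, $\eta\|d^k\|^2\le V(x^k)$ by (2.9), so $y^k\to p$. □

We turn to sharpness. The idea is that constraints which are inactive at the solution do not contribute to $K$, although their linearizations can prescribe the values of $\Psi$ on a finite set. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with inner product $\operatorname{Re}(\xi\bar\xi')+ss'$.

**Lemma 3.1.** *Let $\chi=1$, $t>0$, $a>0$, $h\in\mathbb R$ and $B,\delta\in\mathbb C$ with $\operatorname{Re}B\ge0$. Let $z$ be a root of unity of order $n\ge2$. Put $G=t(\operatorname{Re}\delta-\frac12)$ and*
$$A(\xi,s)=(B\xi,a),\qquad x_j=\Big(z^j,\,h-\frac Ga\Big),\qquad y_j=\Big(z^j(1-\delta),\,-\frac Ga\Big).$$
*Suppose that*
$$\operatorname{Re}\delta>\tfrac12,\qquad E:=\operatorname{Re}\big[(\delta-B)(1-\bar\delta)\big]+G\Big(1-\frac ha\Big)>0.\tag{3.1}$$
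*Then there are $n+1$ constraints satisfying $(A_3)$ such that $\Theta=\{0\}$, the point $0$ is a $t$-solution, and $\Psi(x_j)=y_j$ for all $j$.*

*Proof.* The mapping $A$ is monotone and $|B|$-Lipschitz. Put
$$v_j=x_j-A(x_j)-y_j=(z^j(\delta-B),\,h-a),$$
so that $\langle v_j,y_j\rangle=E$. Choose $\theta\in(0,1)$ with $\theta\ge\operatorname{Re}z^k$ for $0<k<n$. For $w=(\xi,s)$, $j=1,\dots,n$ and a constant $R>0$, define
$$c_0(w)=\tfrac t2|\xi|^2-as,\qquad c_j(w)=\langle v_j,w-y_j\rangle+R\sum_{1\le k\le n,\ k\ne j}\big(\operatorname{Re}(\xi\bar z^k)-\theta\big)_+^2.$$
These functions are convex and have Lipschitz gradients. We have $c_0(0)=0$ and $c_j(0)=-E<0$. Thus $(0,s)$ is a Slater point for small $s>0$.

Since $A(0)=-\nabla c_0(0)$, the origin is a $t$-solution. Any solution $(\xi,s)$ satisfies $as\le\langle A(\xi,s),(\xi,s)\rangle\le0$ and $as\ge\frac t2|\xi|^2$, so it is the origin.

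Fix $k\in\{1,\dots,n\}$ and linearize the constraints at $x_k$.

- The linearization of $c_0$ takes the value $\frac t2-t\operatorname{Re}\delta+G=0$ at $y_k$.
- The linearization of $c_k$ is $w\mapsto\langle v_k,w-y_k\rangle$, because all its squared terms vanish at $x_k$.
- For $j\notin\{0,k\}$, the linearization of $c_j$ takes at $y_k$ the value
$$\langle v_j,y_k-y_j\rangle+R(1-\theta)(1-\theta-2\operatorname{Re}\delta).$$
By (3.1), this is negative for all such pairs $j,k$ if $R$ is large.

Hence $y_k\in C_{x_k}\subset\{w:\langle v_k,w-y_k\rangle\le0\}$. Since $x_k-A(x_k)=y_k+v_k$, it follows that $\Psi(x_k)=y_k$. □

**Theorem 3.3.** *Let $L\ge0$, $K>0$ and $\chi>0$. In each of the following cases there is a problem in $\mathbb R^3$, satisfying $(A_1)$–$(A_3)$, whose only solution is a $K$-solution and for which $U$ has a nonconstant periodic orbit.*

(i) *$U=\Psi$ and $2l+3t>4$. Here $A$ is $1/L$-cocoercive.*

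(ii) *$U=S$, $l<1$ and $t>\tau(l)$.*

(iii) *$U=T$ with any $\zeta\in(0,1]$ and $\gamma\ge0$, $l<1$, and*
$$t>\frac{4NF}{4N-F^2},\qquad\text{where } N=1+l^2,\quad F=2-\zeta N.\tag{3.2}$$
*For $\zeta=1$, the right-hand side equals $\tau(l)$.*

*If $l\ge1$, there is a problem in $\mathbb R^3$, satisfying $(A_1)$–$(A_3)$, whose multipliers all vanish and for which an orbit of $S$ stays away from $\Theta$.*

*Proof.* (i) Apply Lemma 3.1 with $B=l$, $z=-1$, $\delta=2$, $a=1$ and $h=0$. Then $A$ is $1/l$-cocoercive, $E=l-2+\frac32t>0$, and $y_j=x_{j+1}$.

For (ii) and (iii), take $B=\mathrm il$, and set $\zeta=1$ in case (ii). In both cases (3.2) holds and $0<F<2$. For $|z|=1$, put
$$\delta(z)=\frac{1-z}{\zeta(1-\mathrm il)}.$$
As $z$ runs over the unit circle, $\delta(z)$ runs over the circle
$$\operatorname{Re}\delta+l\operatorname{Im}\delta=\tfrac12\zeta N|\delta|^2.\tag{3.3}$$
On this circle,
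$$\operatorname{Re}[(\delta-B)(1-\bar\delta)]=\operatorname{Re}\delta+l\operatorname{Im}\delta-|\delta|^2=-\tfrac12F|\delta|^2.$$
For $h=0$, both conditions in (3.1) therefore follow from
$$t(2\operatorname{Re}\delta-1)>F|\delta|^2.\tag{3.4}$$

Let $b=F/N$, $\delta^*=2/(2-b+\mathrm ibl)$ and $\Delta=(2-b)^2+b^2l^2$. Both sides of (3.3) equal $2\zeta N/\Delta$ at $\delta^*$. Also,
$$|\delta^*|^2=\frac4\Delta,\qquad2\operatorname{Re}\delta^*-1=\frac{4N-F^2}{N\Delta}.$$
Thus (3.4) at $\delta^*$ is exactly (3.2). Roots of unity are dense in the unit circle, so we can fix a root of unity $z\ne1$ for which $\delta(z)$ satisfies (3.4).

(ii) Apply Lemma 3.1 with $\delta=\delta(z)$, $a=1$ and $h=0$. Then
$$S(x_j)=\big(z^j(1-(1-B)\delta),\,-G\big)=x_{j+1}.$$

(iii) For the points of Lemma 3.1, we have $T(x_j)=x_{j+1}$ provided that, for some $\mu>0$,
$$x_{j+1}=x_j-\zeta A(y_j)-\mu v_j,\qquad\langle v_j,x_{j+1}-y_j\rangle=\gamma\|x_j-y_j\|^2.\tag{3.5}$$
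By rotational symmetry, it suffices to consider $j=0$. Write $a=\varepsilon^{-1/2}$ and $h=u/a$. The first equation in (3.5) holds with
$$\mu=\frac\zeta{1-\varepsilon u},\qquad\delta=\frac{1-z+(\mu-\zeta)B}{\mu-\zeta B}.$$
The second equation becomes
$$\operatorname{Re}\big[(\delta-B)\overline{(z-1+\delta)}\big]-u+\varepsilon u^2-\gamma(|\delta|^2+\varepsilon u^2)=0.$$
At $\varepsilon=0$ we have $\delta=\delta(z)$, so the left-hand side is a constant minus $u$. The implicit function theorem gives a solution $u(\varepsilon)$ that is continuous near $\varepsilon=0$.

As $\varepsilon\downarrow0$, we have $\mu\to\zeta$, $\delta\to\delta(z)$ and $h/a=\varepsilon u(\varepsilon)\to0$. Hence $\mu>0$ and (3.1) hold for small $\varepsilon>0$. Lemma 3.1 then gives the periodic orbit.

Finally, let $l\ge1$. Take $A(\xi,s)=(\mathrm il\xi,0)$ and the single constraint $s-1\le0$. Every solution has $\xi=0$ and multiplier $0$. On the other hand, $S(\xi,0)=((1-l^2-\mathrm il)\xi,0)$ and
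$$|1-l^2-\mathrm il|^2=1-l^2+l^4\ge1.$$
So the orbit of $(1,0)$ stays away from $\Theta$. □

**Remark 3.1.** For $\zeta=1$, $\gamma=0$ and $l<1$, we have $\kappa=l$. By Theorems 3.1 and 3.3, the critical value of $t$ for $T$ lies between $4(1-l)/(3-l)$ and $\tau(l)$. The ratio of the second bound to the first is
$$1+\frac{2l(1-l)^2}{3+6l^2-l^4}\le1+\frac8{81}.$$
For $L=0$, both bounds equal $4/3$.

**Remark 3.2.** In Lemma 3.1, the inequality defining $M$ holds at the solution with $M=1$. Multiplying $c_1,\dots,c_n$ by a small positive constant changes neither $Q$ nor $C_x$, and makes $\max_iL_i=t$. The cycles therefore persist if $K$ is replaced by the constant $K_M$ computed at the solution.

## 4. Computational Aspects

One step of $S$ needs two values of $A$, one linearization of the constraints, and one projection onto $C_x$. This is the cost of $T$ without its half-space projection. The constant $K$ has to be estimated in advance, as does $M$ in [14]. If $Q$ is bounded and a Slater point is known, Lemma 2.2(i) shows that every positive
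$$K\ge\max_iL_i\cdot\frac{\|A(\hat s)\|\operatorname{diam}Q}{\delta_0}$$
is admissible.

Table 1 compares the upper bounds on $t=\chi K$. It uses $K=K_M$, the choice least favorable to the new ranges.

| $l=\chi L$ | Form used in [4, 11, 12] | (1.2) | $T$ quasi-nonexpansive (exact) | $T$ convergent | $S$ convergent (exact) |
|---|---|---|---|---|---|
| $0$ | $0.500$ | $1.000$ | $1.000$ | $1.333$ | $1.333$ |
| $0.25$ | $0.469$ | $0.750$ | $0.938$ | $1.091$ | $1.182$ |
| $0.50$ | $0.375$ | $0.500$ | $0.750$ | $0.800$ | $0.845$ |
| $0.75$ | $0.219$ | $0.250$ | $0.438$ | $0.444$ | $0.451$ |

TABLE 1. Upper bounds on $\chi K$ for $\zeta\to1$ and $\gamma\to0$, evaluated from the formulas.

**Example 4.1.** The test problem of [14, Example 4.1] has
$$c_1(x)=\|x\|^2-4,\qquad c_2(x)=x_1^2-x_2,\qquad A(x)=(3h(x_1),\,2x_1+x_2,\,x_3,\dots,x_n).$$
Here $h$ is the exponential function on $[-1,1]$, continued by its tangent lines. With the constants $L=\sqrt{9\mathrm e^2+5}$ and $M=3\sqrt{\mathrm e^2+1}$ used there, (1.2) requires $\chi<0.0388$.

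Let $\varrho=(\sqrt{17}-1)/2$. Both constraints are active at $p=(-\sqrt\varrho,\varrho,0,\dots,0)$, and (2.1) holds there with $\lambda\approx(0.3078,\,0.0236)$. This point differs from the solution reported in [14]. Since $2(\lambda_1+\lambda_2)<2/3$, it is a $\frac23$-solution.

For the values $\zeta=\frac12$ and $\gamma=0.05$ used in [14], the step size $\chi=0.1$ gives $\kappa^2+\zeta t<0.94$. It is therefore admissible for $T$. For $S$, the step size $\chi=0.113$ is admissible, since then $t<1-l^2\le\tau(l)$.

We close with the questions that remain open. Convergence on the boundary curves $2l+3t=4$ and $t=\tau(l)$ is not decided. The convergence threshold of $T$ is in general only bracketed, and the bracket is wide for small $\zeta$. The number of constraints in Theorem 3.3(ii) and (iii) depends on the parameters, so larger steps may be possible for a fixed $m$. Finally, Theorem 3.3 concerns the plain iterations, and we do not claim that the ranges in Theorem 3.2 are maximal.
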